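# Primal-dual algorithm for weakly convex functions under primal sharpness: cycles, optimal stepsizes and tight complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chambolle–Pock algorithm for minimizing $f(x)+g(Lx)$, with $f$ weakly convex and $g$ convex and Lipschitz, when only the primal objective is assumed to be sharp. We construct one sharp problem on which every choice of constant stepsizes fails, from starting points arbitrarily close to a solution. If the primal stepsize decreases geometrically and the product of the stepsizes is kept fixed, the iterates converge linearly. The rate is optimal, and the radius of convergence is the largest possible. More generally, for every concave sharpness modulus we determine the oracle complexity of the problem up to absolute constants. It is attained by the last iterate of the same algorithm, through the choice of stepsizes alone.

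## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in X}\ F(x):=f(x)+g(Lx),\tag{1}$$

where $X,Y$ are real Hilbert spaces, $f$ is proper, lsc and $\rho$-weakly convex, $g$ is convex and Lipschitz, and $L:X\to Y$ is bounded and linear. Neither function needs to be smooth. We have $F(x)=\sup_y\mathcal L(x,y)$ for the Lagrangian

$$\mathcal L(x,y)=f(x)+\langle Lx,y\rangle-g^*(y).$$

For convex $f$, a standard method for (1) is the primal-dual algorithm of Chambolle and Pock (2011). For nonconvex terms, its convergence is known when $F$ as a whole is strongly convex (Möllenhoff et al., 2015), or when $g$ is smooth (Shumaylov et al., 2024; Tapia-Riera et al., 2026). Atenas and Solodov (2026) allow all terms to be nonsmooth and show that, with vanishing stepsizes, bounded iterates accumulate at stationary points.

Bednarczuk, Tran and Syga (2024) prove local convergence under *inf-sharpness*. This condition asks that $\mathcal L$ have saddle points and that a gap function grow linearly in both variables. In their Section 6 they ask whether it can be replaced by sharpness of the objective alone,

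$$F(x)-\inf F\ge\mu\,\operatorname{dist}(x,S),\qquad S=\operatorname{argmin}F\neq\emptyset .\tag{2}$$

Their result under (2) requires $\sum_n\operatorname{dist}^2(y_n,\partial g(Lx_{n+1}))<\infty$, which is a hypothesis on the iterates rather than on the problem.

We answer this question and determine what primal sharpness can give to any deterministic method. Let $G$ be the coupling constant of Section 2, for instance $G=2\|L\|\operatorname{Lip}(g)$.

1. With constant stepsizes the answer is negative. A single sharp problem in $\mathbb R^4$ has non-convergent orbits for all stepsizes, all relaxation parameters and both orders of the updates (Theorem 1).
2. With a varying ratio of the stepsizes the answer is positive. The iterates converge strongly to a minimizer and reach accuracy $\varepsilon$ in $O((G/\mu)\log(1/\varepsilon))$ steps (Theorem 2). Every starting point with $\operatorname{dist}(x_0,S)<2\mu/\rho$ is allowed, and this radius cannot be increased (Theorem 3).
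3. Suppose that $\operatorname{dist}(0,\partial F(x))\ge\psi(F(x)-\inf F)$ for a concave nondecreasing function $\psi$. Up to absolute constants, the worst-case number of applications of $L$ needed to reduce the optimality gap from $\Delta$ to $\varepsilon$ is

$$\mathcal N(\varepsilon):=G\int_\varepsilon^\Delta\Big(\frac1{s\,\psi(s)}+\frac{\rho}{\psi(s)^3}\Big)\,ds .\tag{3}$$

The last iterate of the primal-dual algorithm attains (3), and if $\inf F$ is known, one stepsize rule attains it for all $\psi$ at once (Theorem 4). No deterministic method does better (Theorem 5). These results require neither a saddle point of $\mathcal L$ nor a good dual starting point.

For sharp weakly convex functions, subgradient methods converge linearly, with an iteration bound that is quadratic in the condition number (Davis et al., 2018, extending Goffin, 1977). In the convex case a linear dependence is obtained by restarting from averages (Applegate et al., 2023; Adcock et al., 2023). Without sharpness, the order $\varepsilon^{-3}$ for approximate stationarity is known for methods based on smoothing or proximal centers (Drusvyatskiy and Paquette, 2019; Böhm and Wright, 2021). That order is optimal for smooth nonconvex-concave problems (Pan et al., 2026; Zhang et al., 2026). Lower bounds under Łojasiewicz inequalities for smooth functions are given by Yue et al. (2023) and Masiha et al. (2026).

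Section 2 fixes the notation, and Section 3 contains the counterexample. In Section 4 we introduce a modified gap function and prove the main estimate. Sections 5 and 6 apply it under (2) and under a general modulus. Section 7 proves the lower bound.

## 2. Preliminaries

A function $h$ is *$\rho$-weakly convex*, $\rho\ge0$, if $h+\frac\rho2\|\cdot\|^2$ is convex. For such a function we write $\xi\in\partial h(x)$ if $h(x)$ is finite and

$$(\forall u\in X)\qquad h(u)\ge h(x)+\langle\xi,u-x\rangle-\tfrac\rho2\|u-x\|^2 .\tag{4}$$

This is the Fréchet subdifferential, so it does not depend on the admissible value of $\rho$. We put $1/\rho=+\infty$ when $\rho=0$.

The assumptions stated after (1) hold throughout. Since $g$ is Lipschitz, $\operatorname{dom}g^*$ is bounded. We fix positive numbers

$$\ell\ge\|L\|,\qquad G\ge\ell\,\operatorname{diam}(\operatorname{dom}g^*).$$

A condition such as $\mu\le G$ can always be met by enlarging $G$. We assume that $F$ is bounded below and normalize it so that $\inf F=0$. The letters $c,C$ denote positive absolute constants. We have not tried to optimize any constants.

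**Remark 1.** Suppose that $\operatorname{dom}f$ is bounded and $g$ is Lipschitz only on bounded sets, as a quadratic data term is. Adding the indicator of a large ball to $g^*$ then leaves $F$ unchanged and puts the problem in our setting.

For $\lambda>0$, the Moreau envelope of $F$ is

$$F_\lambda(x)=\inf_{u\in X}\Big\{F(u)+\frac1{2\lambda}\|x-u\|^2\Big\}\in[0,F(x)].$$

It is nonincreasing in $\lambda$, while $\lambda F_\lambda$ is nondecreasing. If $\lambda\rho<1$, the infimum is attained at a unique point $p=\operatorname{prox}_{\lambda F}(x)$. This point is characterized by $(x-p)/\lambda\in\partial F(p)$, and $\nabla F_\lambda(x)=(x-p)/\lambda$.

### 2.1. Sharpness

**Definition 1 (Sharpness).** $F$ is *$\mu$-sharp*, $\mu>0$, if (2) holds for all $x\in X$.

**Definition 2 (Sharpness modulus).** A *modulus* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(s)/s$ is nonincreasing. We say that $F$ *has modulus $\psi$ below the level $\Delta$* if

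$$0<F(x)\le\Delta,\quad\xi\in\partial F(x)\quad\Longrightarrow\quad\|\xi\|\ge\psi(F(x)).$$

This is a Kurdyka–Łojasiewicz inequality for the primal objective. Every positive concave function on $(0,\infty)$ is a modulus.

**Lemma 1.** *Let $F$ have modulus $\psi$ below $\Delta$, let $\nu\rho<1$ and $0<s\le\Delta$. If $F_\nu(x)\le s$, then*

$$F_{2\nu}(x)\le s-\min\{s/4,\ \nu\psi(s)^2/16\}.$$

**Proof.** Put $p=\operatorname{prox}_{\nu F}(x)$ and $q=\|x-p\|^2/(2\nu)$. Then $F(p)+q\le s$ and $F_{2\nu}(x)\le F(p)+q/2$. If $F(p)\le s/2$, the last quantity is at most $3s/4$. Otherwise $\|x-p\|/\nu\ge\psi(s/2)\ge\psi(s)/2$. In that case $q\ge\nu\psi(s)^2/8$ and $F_{2\nu}(x)\le s-q/2$. ∎

**Lemma 2.** *Let $F$ be $\mu$-sharp and $d=\operatorname{dist}(x,S)$.*

*(a) $F_\lambda(x)\le d^2/(2\lambda)$, with equality whenever $F_\lambda(x)\le\lambda\mu^2/2$.*

*(b) If $F(x)>0$ and $\xi\in\partial F(x)$, then $\|\xi\|\ge\mu-\rho F(x)/(2\mu)$.*

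**Proof.** (a) The inequality follows by taking $u\in S$ in the envelope. Sharpness gives
$$F_\lambda(x)\ge\min_{t\ge0}\{\mu t+(d-t)^2/(2\lambda)\}.$$
This minimum equals $d^2/(2\lambda)$ if $d\le\lambda\mu$, and it exceeds $\lambda\mu^2/2$ otherwise.

(b) We argue as in Davis et al. (2018). Taking $u\in S$ in (4) gives $\|\xi\|d\ge F(x)-\rho d^2/2$. Hence $\|\xi\|\ge\mu-\rho d/2$, and $d\le F(x)/\mu$. ∎

## 3. Primal-dual algorithm with constant stepsizes

> **Algorithm 1 (Primal-dual algorithm).**
>
> **Initialize:** $x_0\in X$, $y_0\in\operatorname{dom}g^*$.
>
> **Set:** $\theta\in[0,1]$ and $\sigma_n,\tau_n>0$ with $\sigma_n\rho<1$.
>
> **For** $n\ge0$:
> $$\begin{aligned}x_{n+1}&=\operatorname{prox}_{\sigma_nf}(x_n-\sigma_nL^*y_n),\\ \bar x_{n+1}&=x_{n+1}+\theta(x_{n+1}-x_n),\\ y_{n+1}&=\operatorname{prox}_{\tau_ng^*}(y_n+\tau_nL\bar x_{n+1}).\end{aligned}$$

In the variant with the dual update first, one sets $y_{n+1}=\operatorname{prox}_{\tau_ng^*}(y_n+\tau_nLx_n)$. The primal update then uses $y_{n+1}+\theta(y_{n+1}-y_n)$ in place of $y_n$. Bednarczuk et al. (2024) study both variants with constant stepsizes.

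**Theorem 1.** *There is a problem (1) with $X=\mathbb R^4$, $Y=\mathbb R^2$, a $1$-sharp objective and $0\in S$, which has the following property. Let $\sigma_n\equiv\sigma<1/\rho$, $\tau_n\equiv\tau$ and $\theta\in[0,1]$ be arbitrary. For either order of the updates, every neighborhood of $(0,0)$ contains a starting pair for which $\operatorname{dist}(x_n,S)$ is positive and independent of $n$.*

**Proof.** Identify $X$ with $\mathbb C^2$ and $Y$ with $\mathbb C$. For $r>0$ and $t\ne0$ let

$$a(r)=r^2\big(2+\sin(5\ln r)\big),\qquad \phi(t)=a(|t|)\,t/|t|,$$

and put $a(0)=\phi(0)=0$. Define

$$f(t,w)=|w-\phi(t)|-a(|t|),\qquad L(t,w)=w,\qquad g=2|\cdot| .$$

Since $|\phi(t)|=a(|t|)$, we have $F(t,w)\ge|w|$ and $F(t,0)=0$. Thus $F$ is $1$-sharp and $S=\mathbb C\times\{0\}$.

The maps $\phi$ and $a(|\cdot|)$ are smooth away from $0$. They are multiplied by $\kappa^2$ when $t$ is multiplied by $\kappa=e^{2\pi/5}$. Hence their second derivatives are bounded off the origin, and their first derivatives are globally Lipschitz. Now

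$$f(t,w)=\max_{|q|\le1}\ \big\{\langle q,w-\phi(t)\rangle-a(|t|)\big\},$$

so $f$ is $\rho$-weakly convex for some $\rho$. At $(r,a(r))$ with $r>0$, every $q$ attains the maximum. Writing $a=a(r)$ and $a'=a'(r)$, we obtain

$$\Big(-a'(1+\operatorname{Re}q)-i\,\frac ar\operatorname{Im}q,\ \ q\Big)\in\partial f(r,a)\qquad(|q|\le1).$$

We look for an orbit $x_n=\beta^n(r,a)$, $y_n=\beta^n\eta$ with $|\beta|=1$. The problem is invariant under rotations, so it suffices to check the step from $n=-1$ to $n=0$. The map $\operatorname{prox}_{\tau g^*}$ is the projection onto the disc of radius $2$. With $\zeta=1-\bar\beta$, it is therefore enough to find $|\eta|\le2$ and $|q|\le1$ such that

$$\zeta\eta=\tau a(1+\theta\zeta),\qquad q=-\frac{a\zeta}\sigma-(1-\zeta)\eta,\tag{5}$$

$$\frac{r\zeta}\sigma=a'(1+\operatorname{Re}q)+i\,\frac ar\operatorname{Im}q .\tag{6}$$

We define $\eta$ and $q$ by (5). Then
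$$\operatorname{Im}q=a\operatorname{Im}\zeta\,\big(\tau/|\zeta|^2+\tau\theta-1/\sigma\big),$$
so the imaginary part of (6) holds if

$$|\zeta|^2=\frac{\sigma\tau}{r^2/a^2+1-\sigma\tau\theta}.$$

For small $r$, this determines a point $\beta$ on the upper unit semicircle, depending continuously on $r$. Since $r^2\le a\le3r^2$, the number $|\zeta|$ is of exact order $r$. Consequently $\eta=O(r)$ and $q=O(r)$.

As $\operatorname{Re}\zeta=|\zeta|^2/2$, the real part of (6) reads

$$\big(4+2\sin(5\ln r)+5\cos(5\ln r)\big)(1+\operatorname{Re}q)-\frac{|\zeta|^2}{2\sigma}=0 .$$

The first factor takes both values $9$ and $-1$ at arbitrarily small $r$. By continuity, the equation has arbitrarily small roots. Each sufficiently small root gives an orbit with $\operatorname{dist}(x_n,S)=a(r)>0$ and $(x_0,y_0)=O(r)$.

With the dual update first, (5) becomes $\zeta\eta=\tau a(1-\zeta)$ and $q=-a\zeta/\sigma-(1+\theta\zeta)\eta$. This gives the same $q$, and the rest of the argument is unchanged. ∎

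## 4. A modified gap function

From now on we use Algorithm 1 with

$$\theta=1,\qquad\sigma_n\tau_n\ell^2=1 ,$$

so only the primal stepsizes need to be specified. Any fixed product with $\sigma_n\tau_n\|L\|^2\le1$ corresponds to an admissible $\ell$. The case $L=\mathrm{Id}$, $\ell=1$ is the Douglas–Rachford algorithm.

Fix a stepsize $\sigma$. On $X\times Y$ we use the seminorm of He and Yuan (2012),

$$|(x,y)|_\sigma^2=\|x\|^2-2\sigma\langle Lx,y\rangle+\sigma^2\ell^2\|y\|^2 .$$

It satisfies $|(x,0)|_\sigma=\|x\|$, and $|(0,y-v)|_\sigma\le\sigma G$ for $y,v\in\operatorname{dom}g^*$.

Let $z^+=(x^+,y^+)$ be the result of one iteration from $z=(x,y)\in X\times\operatorname{dom}g^*$. The following inequality is standard for $\rho=0$ (Chambolle and Pock, 2016).

**Lemma 3.** *For every $w=(u,v)\in\operatorname{dom}f\times\operatorname{dom}g^*$,*

$$\mathcal L(x^+,v)-\mathcal L(u,y^+)\le\frac{|z-w|_\sigma^2-|z^+-w|_\sigma^2-|z-z^+|_\sigma^2}{2\sigma}+\frac\rho2\|x^+-u\|^2 .$$

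**Proof.** The two updates give

$$f(x^+)-f(u)\le\Big\langle\frac{x-x^+}\sigma-L^*y,\ x^+-u\Big\rangle+\frac\rho2\|x^+-u\|^2,$$

$$g^*(y^+)-g^*(v)\le\Big\langle\frac{y-y^+}\tau+L(2x^+-x),\ y^+-v\Big\rangle .$$

Add these inequalities, and add $\langle Lx^+,v\rangle-\langle Lu,y^+\rangle$ to both sides. The inner products on the right sum to $\sigma^{-1}\langle z-z^+,z^+-w\rangle_\sigma$, where $\langle\cdot,\cdot\rangle_\sigma$ is the bilinear form of $|\cdot|_\sigma$. Polarization finishes the proof. ∎

For $\lambda>0$ and $u\in\operatorname{dom}f$, define

$$\mathcal E_\lambda(z;u)=\sup_{v\in\operatorname{dom}g^*}\Big\{\mathcal L(u,v)+\frac1{2\lambda}|z-(u,v)|_\sigma^2\Big\}.$$

Gap functions with quadratic terms appear in Fercoq (2023) and Bednarczuk et al. (2024). Here the quadratic term is *added* under a supremum over all dual points, so no dual solution has to be selected. The triangle inequality gives

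$$\frac{(\|x-u\|-\sigma G)_+^2}{2\lambda}\le\mathcal E_\lambda(z;u)-F(u)\le\frac{(\|x-u\|+\sigma G)^2}{2\lambda}.\tag{7}$$

We let the comparison point $u$ move towards the iterate. This device is used by Zamani and Glineur (2023) for subgradient methods; see also Liu and Hu (2026) for Douglas–Rachford splitting. The point $u$ appears only in the analysis.

**Proposition 1.** *Let $u^+=(\lambda u+\sigma x^+)/(\lambda+\sigma)$. Then*

$$\mathcal E_\lambda(z^+;u^+)\le\mathcal E_\lambda(z;u)-\frac\sigma{\lambda^2}\Big(1-\rho\big(\lambda+\tfrac\sigma2\big)\Big)\|x^+-u^+\|^2+\frac{\sigma^3G^2}{2\lambda^2}.$$

**Proof.** Put $\alpha=\sigma/(\lambda+\sigma)$ and $r=\|x^+-u\|$, so that $\alpha/\sigma=(1-\alpha)/\lambda$. Fix $v\in\operatorname{dom}g^*$ and let $w=(u,v)$. We use twice the identity

$$|(1-\alpha)a+\alpha b|_\sigma^2=(1-\alpha)|a|_\sigma^2+\alpha|b|_\sigma^2-\alpha(1-\alpha)|a-b|_\sigma^2 .$$

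With $a=z^+-w$ and $b=(0,y^+-v)$ it gives

$$|z^+-(u^+,v)|_\sigma^2\le(1-\alpha)|z^+-w|_\sigma^2+\alpha\sigma^2G^2-\alpha(1-\alpha)r^2.\tag{8}$$

With $a=z-z^+$ and $b=z-(u,y^+)$ it gives

$$(1-\alpha)|z-z^+|_\sigma^2\ge\alpha(1-\alpha)r^2-\alpha|z-(u,y^+)|_\sigma^2.\tag{9}$$

By weak convexity,

$$\mathcal L(u^+,v)\le(1-\alpha)\mathcal L(u,v)+\alpha\mathcal L(x^+,v)+\tfrac\rho2\alpha(1-\alpha)r^2 .$$

Bound $\mathcal L(x^+,v)$ by Lemma 3, add (8) divided by $2\lambda$, and use (9). The terms $|z^+-w|_\sigma^2$ cancel, and we obtain

$$\begin{aligned}\mathcal L(u^+,v)+\frac{|z^+-(u^+,v)|_\sigma^2}{2\lambda}\le{}&(1-\alpha)\Big[\mathcal L(u,v)+\frac{|z-(u,v)|_\sigma^2}{2\lambda}\Big]+\alpha\Big[\mathcal L(u,y^+)+\frac{|z-(u,y^+)|_\sigma^2}{2\lambda}\Big]\\&-\alpha\Big(\frac{1-\alpha}\lambda-\frac{\rho(2-\alpha)}2\Big)r^2+\frac{\alpha\sigma^2G^2}{2\lambda}.\end{aligned}$$

Both square brackets are at most $\mathcal E_\lambda(z;u)$. The coefficient of $-r^2$ equals $\sigma(1-\rho(\lambda+\sigma/2))/(\lambda+\sigma)^2$. Moreover, $r/(\lambda+\sigma)=\|x^+-u^+\|/\lambda$ and $\alpha\le\sigma/\lambda$. It remains to take the supremum over $v$. ∎

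The negative term in Proposition 1 allows us to decrease $\lambda$ along the iterations. This leads to our main estimate, in which the dual variable no longer appears.

**Proposition 2.** *Let $0<\gamma\le1/4$, $\rho\lambda\le1-2\gamma$ and $0<\sigma\le\gamma\lambda$. Set*

$$K=\Big\lceil\frac{3\lambda}{\gamma\sigma}\Big\rceil,\qquad e=\frac{26\,\sigma^2G^2}{\gamma\lambda}.$$

*Run $K$ iterations with stepsize $\sigma$ from any $(x_0,y_0)\in X\times\operatorname{dom}g^*$. Then*

$$F_{\lambda/4}(x_K)\le F_\lambda(x_0)+e,\tag{10}$$

$$\max_{n\le K}\|x_n-x_0\|\le\frac{57}\gamma\sqrt{\lambda(F_\lambda(x_0)+e)} .\tag{11}$$

**Proof.** Let $\lambda_n=\lambda_0-nh$ decrease linearly from $\lambda_0=(1+\gamma/2)\lambda$ to $\lambda_K=\lambda/8$. Since $K\le7\lambda/(2\gamma\sigma)$, we have $\gamma\sigma/4\le h\le\gamma\sigma/3$. In particular $\lambda_{n+1}\ge\lambda_n/2$, and

$$\rho(\lambda_n+\tfrac\sigma2)\le1-\gamma,\qquad\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\frac{\gamma\sigma}{\lambda_n^2},\qquad\sum_{n<K}\frac1{\lambda_n^2}\le\frac1{h\lambda_K}\le\frac{32}{\gamma\sigma\lambda}.$$

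Put $z_n=(x_n,y_n)$ and

$$u_0=\operatorname{prox}_{\lambda F}(x_0),\qquad u_{n+1}=\frac{\lambda_nu_n+\sigma x_{n+1}}{\lambda_n+\sigma},\qquad V_n=\mathcal E_{\lambda_n}(z_n;u_n).$$

Using $|z-(u,v)|_\sigma^2\le2\|x-u\|^2+2\sigma^2G^2$ and then Proposition 1, we get

$$V_{n+1}\le\mathcal E_{\lambda_n}(z_{n+1};u_{n+1})+\frac{\gamma\sigma}{\lambda_n^2}\big(\|x_{n+1}-u_{n+1}\|^2+\sigma^2G^2\big)\le V_n+\frac{3\sigma^3G^2}{4\lambda_n^2}.$$

By (7) and the inequality $(a+b)^2/\lambda_0\le a^2/\lambda+b^2/(\lambda_0-\lambda)$, we have $V_0\le F_\lambda(x_0)+\sigma^2G^2/(\gamma\lambda)$. Hence

$$V_n\le F_\lambda(x_0)+\frac{25\sigma^2G^2}{\gamma\lambda}\qquad(0\le n\le K).$$

The lower bound in (7) gives
$$F(u_K)+\frac2\lambda\|x_K-u_K\|^2\le V_K+\frac{4\sigma^2G^2}{\lambda}.$$
Since $4\le1/\gamma$, this proves (10).

Let $B$ be the square root in (11). Then $\sigma G\le B/10$, and (7) gives $\|x_n-u_n\|\le2B$. Therefore

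$$\|u_{n+1}-u_n\|=\frac\sigma{\lambda_n}\|x_{n+1}-u_{n+1}\|\le\frac{16\sigma B}\lambda .$$

Summing, we find $\|x_n-x_0\|\le4B+56B/\gamma$, which implies (11). ∎

We call the $K$ iterations of Proposition 2 a *stage*. Unless another value is stated, $\gamma=1/4$. A stage then requires $\rho\lambda\le1/2$ and $\sigma\le\lambda/4$, and it has

$$K=\lceil12\lambda/\sigma\rceil,\qquad e=104\,\sigma^2G^2/\lambda .$$

The error $e$ is of order $\lambda G^2/K^2$. This quadratic decay in $K$ is the source of the optimal rates below. Its first consequence needs no sharpness.

**Corollary 1.** *Let $\rho>0$, $0<\varepsilon\le G$, $\lambda=1/(2\rho)$ and $\sigma_n\equiv\lambda\varepsilon/(50G)$. Then $\|\nabla F_{\lambda/4}(x_n)\|\le\varepsilon$ for some $n\le CG\big(\varepsilon^{-1}+\rho F_\lambda(x_0)\varepsilon^{-3}\big)$.*

**Proof.** Testing $F_\lambda(x)$ with $\operatorname{prox}_{(\lambda/4)F}(x)$ gives $F_\lambda(x)\le F_{\lambda/4}(x)-\frac{3\lambda}{32}\|\nabla F_{\lambda/4}(x)\|^2$. By (10), each stage that ends with gradient norm larger than $\varepsilon$ decreases the nonnegative function $F_\lambda$ by at least $\lambda\varepsilon^2/20$. A stage has $\lceil600G/\varepsilon\rceil$ iterations. ∎

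## 5. Convergence under sharpness of the primal objective

We now decrease $\sigma_n$ and increase $\tau_n$ geometrically. The variables $x_n$ and $y_n$ are never reset or averaged.

**Theorem 2.** *Let $F$ be $\mu$-sharp with $\mu\le G$. Let $R>0$ satisfy $\operatorname{dist}(x_0,S)\le R\le\mu/(6\rho)$, and let $y_0\in\operatorname{dom}g^*$ be arbitrary. Choose*

$$K=\Big\lceil\frac{540\,G}\mu\Big\rceil,\qquad\sigma_n=\frac R{15G}\,2^{-\lfloor n/K\rfloor/2}.$$

*Then $(x_n)$ converges strongly to a point $x^*\in S$, and*

$$\|x_n-x^*\|\le800\,R\,2^{-\lfloor n/K\rfloor/2}\qquad(n\ge0).$$

**Proof.** The first $K$ iterations form a stage with $\lambda=3R/\mu$ and $e\le R^2/(2\lambda)$. By Lemma 2(a) and (10),

$$F_{\lambda/4}(x_K)\le F_\lambda(x_0)+e\le\frac{R^2}\lambda\le\frac{\lambda}{4}\cdot\frac{\mu^2}2 .$$

The equality case of Lemma 2(a) gives $\operatorname{dist}^2(x_K,S)\le R^2/2$. By (11), $\|x_n-x_0\|\le228R$ for $n\le K$.

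The same argument applies to the following stages, with $R$ replaced by $R2^{-k/2}$, $k=1,2,\dots$ Thus $(x_n)$ is a Cauchy sequence, and its limit lies in the closed set $S$. The estimate follows from $228/(1-2^{-1/2})<800$. ∎

An initial phase with a constant stepsize enlarges the region of convergence.

**Theorem 3.** *Let $F$ be $\mu$-sharp with $\mu\le G$, let $\rho>0$ and $0<\delta<1$. Suppose that*

$$F_{1/\rho}(x_0)\le(1-\delta)\frac{2\mu^2}\rho .\tag{12}$$

*This holds in particular if $\operatorname{dist}(x_0,S)\le(1-\delta)2\mu/\rho$. Use the stepsize $\sigma=\delta^{3/2}\mu/(500\rho G)$. Then $\operatorname{dist}(x_N,S)\le\mu/(6\rho)$ for an index $N\le C\delta^{-9/2}G/\mu$ that depends only on $\delta$ and $G/\mu$. Continuing from $(x_N,y_N)$ as in Theorem 2 gives linear convergence to a minimizer.*

**Proof.** The sufficient condition for (12) follows from Lemma 2(a). Put $\Lambda=2\mu^2/\rho$, $\gamma=\delta/8$ and $\lambda=(1-\delta/4)/\rho$. Then

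$$F_\lambda(x_0)\le\frac{1-\delta}{1-\delta/4}\Lambda\le\Big(1-\frac{3\delta}4\Big)\Lambda .$$

By Lemma 2(b), $F$ has the constant modulus $\delta\mu/2$ below $(1-\delta/2)\Lambda$. A stage with parameters $\gamma,\lambda,\sigma$ has $e\le\delta^2\Lambda/1400$ and at most $C\delta^{-5/2}G/\mu$ iterations.

Suppose that a stage starts at $x$ with $F_\lambda(x)\le s$, where $\Lambda/144\le s\le(1-3\delta/4)\Lambda$. Its endpoint $x'$ satisfies $F_{\lambda/4}(x')\le s+e\le(1-\delta/2)\Lambda$. Lemma 1 and the bound $\lambda\mu^2\ge3\Lambda/8$ give

$$F_\lambda(x')\le F_{\lambda/2}(x')\le s+e-\min\Big\{\frac\Lambda{576},\frac{\lambda\delta^2\mu^2}{256}\Big\}\le s-\frac{\delta^2\Lambda}{1400}.$$

After $\lceil1400/\delta^2\rceil$ stages we therefore have $F_\lambda(x_N)\le\Lambda/144$. By Lemma 2(a),
$$\operatorname{dist}^2(x_N,S)\le\frac{\lambda\Lambda}{72}\le\frac{\mu^2}{36\rho^2}.\qquad∎$$

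**Example 1.** Let $f(x)=|x^2-1|$ on $\mathbb R$ and $g=0$, so that $\mu=1$ and $\rho=2$. The point $x_0=0$ is not a minimizer, and it is fixed by Algorithm 1 for all admissible stepsizes. It satisfies $\operatorname{dist}(x_0,S)=2\mu/\rho$ and $F_{1/\rho}(x_0)=2\mu^2/\rho$. Hence neither threshold in Theorem 3 can be increased.

## 6. Convergence under a general sharpness modulus

To control the objective value at the last iterate, we concatenate stages of geometrically decreasing lengths. Jain et al. (2021) use schedules of this kind for the subgradient method.

Let $\rho\lambda\le1/2$ and $0<\omega\le G$. Put

$$\lambda^{(i)}=4^{-i}\lambda,\qquad\sigma^{(i)}=3^{-i}\frac{\lambda\omega}{120G},$$

and let $m\ge1$ be the first index with $\sigma^{(m)}>\lambda^{(m)}/4$. A *$(\lambda,\omega)$-sweep* consists of the stages with parameters $(\lambda^{(i)},\sigma^{(i)})$, $i=0,\dots,m-1$, followed by one iteration with stepsize $2\lambda^{(m)}$.

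**Proposition 3.** *A $(\lambda,\omega)$-sweep has at most $6000\,G/\omega$ iterations. If it starts at $x$ and ends at $x'$, then*

$$F(x')\le F_\lambda(x)+\frac{\lambda\omega^2}{64}.$$

**Proof.** For $i<m$ we have $\lambda^{(i)}/\sigma^{(i)}=120(3/4)^iG/\omega\ge4$. Summing the lengths of the stages gives the first claim.

Consider a single iteration from $(x,y)$ with stepsize $\sigma$. The point $x^+$ minimizes $f+\langle L\,\cdot,y\rangle+\|\cdot-x\|^2/(2\sigma)$, and the function $g(L\,\cdot)-\langle L\,\cdot,y\rangle$ is $G$-Lipschitz. Thus, for all $u$,

$$F(x^+)\le F(u)+G\|x^+-x\|+G\|x-u\|+\frac{\|x-u\|^2-\|x^+-x\|^2}{2\sigma}.$$

Young's inequality gives

$$F(x^+)\le F_{\sigma/2}(x)+\sigma G^2.\tag{13}$$

Apply (10) to each stage of the sweep and (13) to its last iteration. Since $2\lambda^{(m)}\le32(\sigma^{(m)})^2/\lambda^{(m)}$, we obtain

$$F(x')-F_\lambda(x)\le\Big(104\sum_{i\ge0}(4/9)^i+32\Big)\frac{\lambda\omega^2}{120^2}\le\frac{\lambda\omega^2}{64}.\qquad∎$$

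For $s>0$ and $0<\omega\le G$ define

$$\lambda(s,\omega)=\min\Big\{\frac s{\omega^2},\frac1{2\rho}\Big\},\qquad s^+(s,\omega)=s-\frac{\lambda(s,\omega)\,\omega^2}{64}.$$

We consider two ways of choosing the sweeps.

> **Rule A (stepsizes fixed in advance).** Start with $s=\Delta$. Repeatedly set $\omega=\psi(s)$, perform a $(\lambda(s,\omega),\omega)$-sweep, and replace $s$ by $s^+(s,\omega)$.
>
> **Rule B (known optimal value).** Start with $\omega=G$. At the current point $x$, set $s=F(x)-\inf F$ and perform a $(\lambda(s,\omega),\omega)$-sweep. Accept its endpoint $x'$ if $F(x')-\inf F\le s^+(s,\omega)$. Otherwise return to $x$ and halve $\omega$. Repeat while $s>0$.

Rule B does not use $\psi$ or $\Delta$.

**Theorem 4.** *Let $F$ have modulus $\psi$ below $\Delta$, with $\psi(\Delta)\le G$. Let $F(x_0)\le\Delta$, $y_0\in\operatorname{dom}g^*$ and $0<\varepsilon\le\Delta/2$. Under either rule, a sweep ends at a point $x_N$ with*

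$$F(x_N)\le\varepsilon,\qquad N\le C\,\mathcal N(\varepsilon),$$

*where $\mathcal N$ is given by (3). Under Rule A, the index $N$ is known in advance.*

**Proof.** Write $\lambda=\lambda(s,\omega)$ and $s^+=s^+(s,\omega)$. Suppose that $F(x)\le s\le\Delta$ and $\omega\le\psi(s)$. Lemma 1 with $\nu=\lambda/2$ gives $F_\lambda(x)\le s-\lambda\omega^2/32$. By Proposition 3, the endpoint $x'$ of the sweep therefore satisfies

$$F(x)\le s\le\Delta,\quad\omega\le\psi(s)\quad\Longrightarrow\quad F(x')\le s^+.\tag{14}$$

Let $\chi(s)=G/(s\psi(s))+G\rho/\psi(s)^3$. This function is nonincreasing, and $\chi(s/2)\le8\chi(s)$. Also $\psi(2s)\le2\psi(s)$. It follows that

$$\int_{\varepsilon/2}^\Delta\chi\le5\mathcal N(\varepsilon),\qquad\frac G{\psi(\varepsilon)}\le4\mathcal N(\varepsilon).\tag{15}$$

If $\omega\ge\psi(s)/2$, then

$$\frac G\omega=64\,G\,(s-s^+)\max\Big\{\frac1{s\omega},\frac{2\rho}{\omega^3}\Big\}\le1024\int_{s^+}^s\chi .\tag{16}$$

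Under Rule A, (14) shows that $F(x)\le s$ at the start of every sweep. As long as $s>\varepsilon$, the intervals $(s^+,s)$ are disjoint and lie in $(\varepsilon/2,\Delta)$. Proposition 3, (15) and (16) give the bound on $N$.

Under Rule B, (14) shows that a rejection can occur only when $\omega>\psi(s)$. Since $s$ never increases, we always have $\omega\ge\psi(s)/2$. The accepted sweeps are therefore counted as before. As long as $s>\varepsilon$, the rejected sweeps have parameters $\omega=G,G/2,\dots$, all larger than $\psi(\varepsilon)$. Their total length is at most $12000\,G/\psi(\varepsilon)$, and (15) applies. ∎

**Example 2.** Let $\psi(s)=\mu s^\vartheta$ with $0\le\vartheta\le1$, and let $\rho>0$. As $\varepsilon\to0$,

$$\mathcal N(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&\vartheta=0,\\ \varepsilon^{-\vartheta},&0<\vartheta\le1/2,\\ \varepsilon^{1-3\vartheta},&1/2\le\vartheta\le1.\end{cases}$$

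For $\rho=0$ the order is $\varepsilon^{-\vartheta}$ for every $\vartheta>0$. Thus nonconvexity changes the order exactly when $\vartheta>1/2$.

## 7. Lower complexity bound

By a *method* we mean a deterministic procedure that is given $x_0$, $g$, $\psi$ and the numbers $\rho,\ell,G,\Delta,\varepsilon,\inf F$. It makes finitely many queries of the form $Lx$, $L^*y$, $f(x)$, or $\operatorname{prox}_{\sigma f}(x)$ with $\sigma\rho<1$, and then returns a point. The query points are arbitrary, and only the applications of $L$ are counted.

We first describe the hard problems. Let $m_1\ge\dots\ge m_D>0$, and let $H$ be $\mathbb R^D$ with the norm $\|x\|^2=\sum_im_ix(i)^2$. Let $e_i$ be the coordinate vectors, $\mathbf 1=\sum_ie_i$, and $H_k=\operatorname{span}(e_1,\dots,e_k)$. Let $T$ be the shift with $Te_i=e_{i+1}$ for $i<D$ and $Te_D=0$. Since the weights are nonincreasing, $\|T\|\le1$.

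With $M=G/4$ and $\rho'\in\{0,\rho\}$, put

$$\mathcal C=\{x:\ 1\ge x(1)\ge\dots\ge x(D)\ge0\},$$

$$f(x)=\iota_{\mathcal C}(x)+\frac{\rho'}2\big(\|\mathbf 1\|^2-\|x\|^2\big),\qquad L=\mathrm{Id}-T,\qquad g=M\|\cdot-e_1\|,\tag{17}$$

where $\iota_{\mathcal C}$ is the indicator function. The standing assumptions hold with $\ell=2$.

For $x\in\mathcal C$ we write $h=\mathbf 1-x$ and $p=Lh$. Then $p\ge0$ and $h(i)=\sum_{l\le i}p(l)\le1$. Since $L\mathbf 1=e_1$, we have

$$E(x):=g(Lx)=M\|p\| .$$

The unique minimizer of $F$ is $\mathbf 1$, and $F(\mathbf 1)=0$.

The next lemma is the usual resisting oracle argument (Nemirovsky, 1992; Carmon et al., 2020).

**Lemma 4.** *Let $x_0\in\mathcal C\cap H_{k_0}$, and suppose that $F>\varepsilon$ on $H_{k_1}$. For every method there is an isometric copy of (17) in an infinite-dimensional Hilbert space on which the method needs more than $k_1-k_0$ applications of $L$ to return a point of value at most $\varepsilon$. The copy inherits every modulus of $F$.*

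**Proof.** For a linear isometry $U$ of $H$ into the large space, consider $ULU^*$, $M\|\cdot-Ue_1\|$, the starting point $Ux_0$, and the function equal to $f\circ U^*$ on the range of $U$ and to $+\infty$ elsewhere. If $\xi$ is a subgradient of the new objective at $Ux$, then $U^*\xi\in\partial F(x)$. This proves the last claim.

We have $LH_k\subset H_{k+1}$ and $L^*H_k\subset H_k$. Moreover, $\operatorname{prox}_{\sigma f}(x)$ is the projection of $x/(1-\sigma\rho')$ onto $\mathcal C$. Setting the coordinates after the $k$-th to zero maps $\mathcal C$ into itself, so this projection preserves $H_k$.

Fix $U$ on $H_{k_0}$. At each application of $L$, define $U$ on the next coordinate vector, orthogonally to all query points so far. When $U$ is defined on $H_k$, every query point $q$ then has $U^*q\in H_k$. Hence no answer depends on later choices.

If the method stops after at most $k_1-k_0$ applications, complete $U$ orthogonally to all queries and to the output. The output then lies in $UH_{k_1}$ or has value $+\infty$. ∎

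To estimate subgradients we use the averaging operators $A_K=K^{-1}\sum_{l=K}^{2K-1}T^l$.

**Lemma 5.** *Let $x\in\mathcal C\setminus\{\mathbf 1\}$ and $\xi\in\partial F(x)$. Then*

$$\|\xi\|\,\|x'-x\|\ge\rho'\langle x,x'-x\rangle+E(x)-E(x')\qquad(x'\in\mathcal C),\tag{18}$$

$$\|\xi\|\ge\frac M{2K}\Big(1-\frac{\|A_Kp\|}{\|p\|}\Big)\qquad(K\ge1).\tag{19}$$

*If $0\le p'\le p$ and $A_Kp'$ is supported on coordinates of weight at most $w$, then*

$$\|A_Kp'\|^2\le w/K.\tag{20}$$

**Proof.** Inequality (18) is (4) with $\rho'$ in place of $\rho$.

For (19), take $x'=\mathbf 1-A_Kh$. Then $x'\in\mathcal C$, $x'\ge x\ge0$ and $E(x')=M\|A_Kp\|$. Since $h-T^lh=\sum_{i<l}T^ip$, we have $\|x'-x\|\le2K\|p\|$. Now apply (18).

Finally, the entries of $A_Kp'$ lie in $[0,1/K]$ and have sum at most $1$. This gives (20). ∎

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\psi$ be a modulus, $\rho\ge0$, $G\ge C\psi(\Delta)$ and $0<\varepsilon\le\Delta/64$. For every method there is a problem (1) with parameters $\rho$ and $G$, with modulus $\psi$ below $\Delta$, and with $F(x_0)\le\Delta$, on which the method needs at least $c\,\mathcal N(\varepsilon)$ applications of $L$ to return a point of value at most $\varepsilon$.*

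**Proof.** It suffices to construct problems with modulus $\psi/303$ under the assumption $M\ge16\psi(\Delta)$. Applying the construction to $303\psi$ then proves the theorem.

Let $s_j=4^{-j}\Delta$, and let $J\ge1$ be the largest index with $s_J>8\varepsilon$. Let $K_j$ be the largest power of $2$ not exceeding $M/\psi(s_j)$, and put $\omega_j=M/K_j$. Then

$$16\le K_j\le K_{j+1}\le4K_j,\qquad\psi(s_j)\le\omega_j<2\psi(s_j).$$

The definition of a modulus also gives

$$\psi(s)\le\omega_j\max\{1,s/s_j\}\qquad(s>0).\tag{21}$$

We construct one problem for each term of (3).

*Step 1: a convex problem.* Take $\rho'=0$. Divide the coordinates into consecutive blocks $j=0,\dots,J$. Block $j$ has $K_j$ coordinates of weight $w_j=s_j^2K_j/M^2$. Note that $w_{j+1}\le w_j/4$.

The point $x_0(i)=(1-i/K_0)_+$ lies in $H_{K_0}$ and has $F(x_0)=\Delta$. If $x\in\mathcal C\cap H_{D-1}$, then $\sum_ip(i)=1$, and the Cauchy–Schwarz inequality gives

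$$1\le\|p\|^2\sum_j\frac{K_j}{w_j}=F(x)^2\sum_js_j^{-2}\le\frac{16F(x)^2}{15s_J^2}.$$

Thus $F(x)>\varepsilon$. By Lemma 4, at least $\sum_{j\ge1}K_j\ge\frac12\sum_{j\ge0}K_j$ applications of $L$ are needed.

To verify the modulus, let $0<F(x)\le\Delta$ and $\xi\in\partial F(x)$. A shift by at least $K_j$ moves every coordinate of the blocks $0,\dots,j$ to a later block, or annihilates it. Hence $A_{K_j}$ at least halves the norm of every vector supported on these blocks.

If $F(x)<4s_J$, take $j=J$. Then $\|A_{K_j}p\|\le\|p\|/2$. Otherwise, let $j\ge1$ be the first index with $4s_j\le F(x)$. Split $p$ into its part on the blocks before $j$ and the remainder, and use (20) for the remainder. This gives

$$\|A_{K_j}p\|\le\tfrac12\|p\|+s_j/M\le\tfrac34\|p\| .$$

In both cases $F(x)<16s_j$. By (19) and (21), $\|\xi\|\ge\omega_j/8\ge\psi(F(x))/128$.

*Step 2: a nonconvex problem.* Let $\mathcal J=\{j\le J:\rho s_j\ge(400\omega_j)^2\}$, and suppose that this set is nonempty. Take $\rho'=\rho$. For each $j\in\mathcal J$, in increasing order, use a block of $n_j$ coordinates of weight $w_j$, where now

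$$r_j=\frac{200\omega_j}\rho,\qquad w_j=\frac{r_j^2}{K_j},\qquad n_j=\Big\lfloor\frac{s_j}{\rho w_j}\Big\rfloor\ge4K_j .$$

The weights are nonincreasing, and

$$\omega_jr_j\le\frac{s_j}{800},\qquad\rho w_jn_j\ge\frac{s_j}2,\qquad\rho\sum_{l\in\mathcal J,\ l\ge j}w_ln_l\le\frac43s_j .\tag{22}$$

With $j_0=\min\mathcal J$, take $x_0(i)=(1-i/K_{j_0})_+$. Then $F(x_0)\le\frac23\Delta+\omega_{j_0}r_{j_0}\le\Delta$, and $K_{j_0}\le D/4$. A point of $\mathcal C\cap H_{\lfloor D/2\rfloor}$ vanishes on at least half of the last block, so its value is at least $s_J/8>\varepsilon$. By Lemma 4, at least $D/4=\frac14\sum_{j\in\mathcal J}n_j$ applications of $L$ are needed.

To verify the modulus, let $x\in\mathcal C\setminus\{\mathbf 1\}$ and $\xi\in\partial F(x)$. Call a coordinate *free* if $h$ is positive there. The free coordinates form a final segment. Call block $l$ *long* if it has at least $K_l$ free coordinates. The free coordinates outside the long blocks, if any, lie in a single block $l_0$. This block precedes all long blocks and has fewer than $K_{l_0}$ free coordinates. Let $j$ be the first long block, if there is one.

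*Case 1: there is a long block and $F(x)\le2s_j$.* Put $K=K_j$. The vector $A_Kp$ is supported on block $j$ and later blocks, so $\|A_Kp\|\le r_j/K$ by (20). If $\|p\|\ge2r_j/K$, then (19) gives $\|\xi\|\ge\omega_j/4$.

Suppose instead that $\|p\|<2r_j/K$, that is, $E(x)<2\omega_jr_j$. The first $K/16$ free coordinates have weight at least $w_j$. On these coordinates, the Cauchy–Schwarz inequality gives

$$h(i)\le\sqrt{K/(16w_j)}\,\|p\|\le\tfrac12 .$$

Let $b$ equal $x$ on the free coordinates and $0$ elsewhere. Then $\|b\|\ge r_j/8$ and $\langle x,b\rangle=\|b\|^2$. For small $t>0$ the point $x'=x+tb$ lies in $\mathcal C$, and $0\le L(\mathbf 1-x')\le(1+t)p$. Hence $E(x')\le(1+t)E(x)$, and (18) gives

$$\|\xi\|\ge\rho\|b\|-\frac{E(x)}{\|b\|}\ge25\omega_j-16\omega_j .$$

In either situation, (21) yields $\|\xi\|\ge\omega_j/4\ge\psi(F(x))/8$.

*Case 2: there is no long block, or $F(x)>2s_j$.* Write $s=F(x)$ and $h=h_1+h_2$, where $h_2$ is the part of $h$ on the long blocks. If $h_2\ne0$, then (21) and (22) give

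$$\frac\rho2\|h_2\|^2\le\frac23s_j\le\frac s3,\qquad\|h_2\|\le\sqrt{\frac{4s_j}{3\rho}}\le\frac{s_j}{\omega_j}\le\frac s{\psi(s)} .$$

If $h_1\neq0$, it has fewer than $K_{l_0}$ nonzero entries, all of weight $w_{l_0}$. Hence $\|h_1\|\le r_{l_0}$, and the Cauchy–Schwarz inequality gives $\|h_1\|\le K_{l_0}\|p\|=E(x)/\omega_{l_0}$. Therefore

$$\frac\rho2\|h_1\|^2\le100E(x),\qquad\|h_1\|\le\frac{\min\{s_{l_0},s\}}{\omega_{l_0}}\le\frac s{\psi(s)} .$$

Now use (18) with $x'=\mathbf 1$. Its right-hand side is at least $E(x)$. It also equals $s-\frac\rho2\|h\|^2$, which is at least $\frac23s-100E(x)$. Combining the two bounds gives $101\|\xi\|\|h\|\ge\frac23s$. Since $\|h\|\le2s/\psi(s)$, we obtain $\|\xi\|\ge\psi(s)/303$.

*Step 3: counting.* Let $\chi$ be as in the proof of Theorem 4. Since $\chi(s/2)\le8\chi(s)$ and $s_J\le32\varepsilon$,

$$\mathcal N(\varepsilon)\le C\sum_{j\le J}s_j\chi(s_j)\le C'\sum_{j\le J}K_j\Big(1+\frac{\rho s_j}{\omega_j^2}\Big)\le C''\Big(\sum_{j\le J}K_j+\sum_{j\in\mathcal J}n_j\Big)$$

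with absolute constants $C,C',C''$. Hence one of the two problems requires at least $c\,\mathcal N(\varepsilon)$ applications of $L$. ∎

**Remark 2.** For $\psi\equiv\mu$ and $\rho=0$, Theorem 5 gives a bound of order $(G/\mu)\log(\Delta/\varepsilon)$, which is classical for linear equations (Nemirovsky, 1992). A convex function with this modulus is $\mu$-sharp (Bolte et al., 2017). By (13), one iteration with $\sigma=t/G$ turns a point within distance $t$ of $S$ into a point of value at most $2Gt$. The dependence on $G/\mu$ of the linear rate in Theorem 2 is therefore optimal, even among convex problems.
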